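\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\allowdisplaybreaks

\begin{document}

\title{\bf A Characterization of Spatial Models with Additive Conditional Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which joint distributions can underlie a spatial quantile autoregression. The quantiles of each response, given all the other responses, are assumed only to be additive, with unknown components that may change freely with the unit and the quantile level. For analytic distributions whose neighbourhood graph is 2-connected and not complete, we prove that there are exactly two solutions: Gaussian fields and reciprocals of auto-gamma fields. No moment, tail or pairwise interaction condition is imposed, and an arbitrarily short interval of levels suffices. In particular, a linear specification on such a graph forces normality, and its spatial coefficients cannot vary with the quantile. Counterexamples show that neither analyticity nor either graph condition can be dropped.
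\end{abstract}

\section{Introduction}

Spatial quantile regression is meant to reveal whether a region responds to its neighbours differently in the lower and upper parts of its distribution. Dai, Yan, Tian and Tang (2016) pursued this aim for panels with individual and time effects. They took the $\tau$-quantile of each response, given the other responses, to be linear in spatial lags, with coefficients depending on $\tau$. Dai, Li and Tian (2016) used the same conditioning in a varying coefficient model. Estimation theory is available for several related models; see Su and Yang (2011), Ando {\it et al}. (2023) and Chiang {\it et al}. (2026). However, a conditional specification prescribes $N$ conditional distributions for one random vector, and these need not come from any joint distribution.

This compatibility problem is well understood when the conditional laws lie in given exponential families. Besag (1974) derived the auto-models in that setting, and Yang {\it et al}. (2015) and Chen {\it et al}. (2015) extended his analysis. Bivariate results go back to Narumi (1923); see Arnold {\it et al}. (2001) for a survey. Hoyer {\it et al}. (2009) and Zhang and Hyv\"arinen (2009) studied pairs in which each variable is a function of the other plus independent noise. Meanwhile, much more flexible conditional specifications have come into use. Examples are the additive mean models of Voorman {\it et al}. (2014) and the quantile graphical models of Belloni {\it et al}. (2016). Ali {\it et al}. (2016) modelled each conditional quantile as a sum of unknown functions of the other variables. They asked what the corresponding joint distribution is (their Section 4.2), and noted that the available answers were specific to exponential families. To our knowledge, no characterization has been published for additive quantiles.

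This paper gives one, on every 2-connected graph that is not complete, when additivity holds on a set of levels with an accumulation point. The class of graphs includes rings and the rook and queen lattices. Although the model has an unknown function of two variables for every ordered pair of neighbours, only two parametric families satisfy it. The main tool is algebraic. A single conditional independence forces two additive components to solve a common rational differential equation in $\tau$, and an analysis of poles shows that this equation is linear.

Section 2 describes the model and states the results, whose proofs are in the Appendix. Section 3 gives counterexamples. Section 4 applies the results to common spatial designs, and Section 5 concludes.

\section{Spatial quantile regression model with additive effects}

Let $\mathcal F_{-it}$ be generated by the responses $y_{jt}$, $j\neq i$. The linear panel specification is
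\begin{equation}\label{lin}
Q_\tau(y_{it}\mid\mathcal F_{-it})=\sum_{j\neq i}b_{ij}(\tau)y_{jt}+\sum_{j}X_{jt}\beta_{ij}(\tau)+\gamma_{it}(\tau),\quad i=1,\cdots,N,
\end{equation}
where the $X_{jt}$ are nonstochastic and $\gamma_{it}$ collects the fixed effects. Dai, Yan, Tian and Tang (2016, Eq. (2.4)) take $b_{ij}=\lambda m_{ij}+\rho w_{ij}-\lambda\rho(MW)_{ij}$ for weight matrices $M$ and $W$. Their expression also contains a multiple of $(MW)_{ii}y_{it}$. We omit that term, since a conditional quantile of $y_{it}$ cannot depend on $y_{it}$.

We study a much larger model. Fix a period and the covariates, drop the index $t$, and suppose that
\begin{equation}\label{add}
Q_\tau(y_i\mid y_{-i})=\sum_{j\neq i}f_{ij}(\tau,y_j),\quad i=1,\cdots,N,
\end{equation}
where the functions $f_{ij}$ are unrestricted. Covariates and fixed effects are absorbed in them.

\subsection{Two compatible families}

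A Gaussian vector with mean $\mu$ and precision matrix $(\omega_{ij})$ satisfies
\begin{equation}\label{gau}
Q_\tau(y_i\mid y_{-i})=\mu_i-\sum_{j\neq i}\frac{\omega_{ij}}{\omega_{ii}}(y_j-\mu_j)+\omega_{ii}^{-1/2}z_\tau,
\end{equation}
where $z_\tau$ is the standard normal quantile. Its spatial effects do not depend on $\tau$.

We call a distribution on $(0,\infty)^N$ a {\it reciprocal gamma field} if its density is
\begin{equation}\label{rg}
p(y)\propto\prod_i y_i^{-\alpha_i-1}\exp\Big(-\sum_i\frac{a_i}{y_i}-\sum_{i<j}\frac{c_{ij}}{y_iy_j}\Big),\qquad \alpha_i>0,\quad a_i\ge0,\quad c_{ij}=c_{ji}\ge0.
\end{equation}
The right side is integrable when, for example, all $a_i>0$. The variables $1/y_i$ follow the classical auto-gamma model (see Besag, 1974; Arnold {\it et al}., 2001). Let $s_\alpha$ be the quantile function of the reciprocal of a standard gamma variable with shape $\alpha$. Then
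\begin{equation}\label{rgq}
Q_\tau(y_i\mid y_{-i})=s_{\alpha_i}(\tau)\Big(a_i+\sum_{j\neq i}\frac{c_{ij}}{y_j}\Big).
\end{equation}
Here the spatial effects do depend on $\tau$. Both families exist on every graph.

\subsection{Characterization theory}

We use the following conditions.

\medskip
\textbf{A1} The vector $y$ has a positive real analytic density $p$ on a product $\Omega=I_1\times\cdots\times I_N$ of open intervals. For each $i$, $p$ is integrable in $y_i$ for every $y_{-i}$, and the conditional distribution function $F_i(y_i\mid y_{-i})$ is real analytic on $\Omega$.

\textbf{A2} Equation \eqref{add} holds for all $\tau$ in a set $\mathcal T$ having an accumulation point in $(0,1)$.

\textbf{A3} The dependence graph is 2-connected and not complete.
\medskip

In the dependence graph, $i$ and $j$ are neighbours if $y_i$ and $y_j$ are conditionally dependent given the other responses. Equivalently, $f_{ij}(\tau,\cdot)$ is nonconstant for some $\tau\in\mathcal T$. A graph with at least three vertices is 2-connected if it remains connected after any one vertex is removed. The product support in A1 is the positivity condition of Besag (1974).

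The central step concerns a single conditional distribution.

\begin{lem}\label{key}
Let $I,J,K$ be open intervals and let $q(\tau,y,z)=f(\tau,y)+g(\tau,z)$, with $f$ and $g$ real analytic on $(0,1)\times J$ and $(0,1)\times K$. Assume that $\partial_\tau q>0$, that every $q(\cdot,y,z)$ maps $(0,1)$ onto $I$, and that $\partial_\tau\partial_yf\not\equiv0$ and $\partial_\tau\partial_zg\not\equiv0$. Let $\Psi(x,y,z)$ be the $x$-derivative of the log density of the law with quantile function $q(\cdot,y,z)$. Suppose that, for some $n\ge1$,
$$
G:=\partial_y^n\Psi\not\equiv0,\qquad\text{and}\qquad \partial_zG\equiv0\ \text{ or }\ \partial_xG\equiv0 .
$$
Then $q(\tau,y,z)=s(\tau)B(y,z)+C(y,z)$ for some functions $s$, $B>0$ and $C$.
\end{lem}

\begin{thm}[Characterization]\label{main}
Under conditions A1--A3, exactly one of the following holds:
\begin{itemize}
\item[(i)] $y$ is Gaussian;
\item[(ii)] after each $y_i$ is replaced by $\pm(y_i-x_i)$ for a suitable sign and constant $x_i$, $y$ is a reciprocal gamma field.
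\end{itemize}
Conversely, both families satisfy A1, and satisfy A2 with $\mathcal T=(0,1)$.
\end{thm}

Thus $y$ is Gaussian as soon as one response ranges over $\R$, and no response can have a bounded range. If all responses have the same range, every effect in (ii) is strictly decreasing. A single positive spillover then forces normality.

The theorem extends to arbitrary graphs and to unknown links.

\begin{cor}[General graphs and links]\label{c1}
(a) Assume A1 and A2. Let $V$ be a set of units whose induced subgraph is 2-connected and not complete. For almost every value of the other responses, the conditional law of $(y_i)_{i\in V}$ satisfies (i) or (ii).

(b) Assume A1 and A3, and replace \eqref{add} in A2 by $T_i\{Q_\tau(y_i\mid y_{-i})\}=\sum_{j\neq i}f_{ij}(\tau,y_j)$, where $T_i$ is real analytic on $I_i$ with $T_i'>0$. Then $(T_i(y_i))_{i\le N}$ satisfies (i) or (ii).
\end{cor}

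\begin{cor}[Linear panel model]\label{c2}
Fix $t$. Suppose that, for every design $(X_{1t},\cdots,X_{Nt})$ in an open set, the responses satisfy A1--A3 with quantiles given by \eqref{lin} for $\tau\in\mathcal T$. Then they are Gaussian and every $b_{ij}$ is constant on $\mathcal T$. If for each $j$ there is an $i$ with $\beta_{ij}\equiv0$, then every $\beta_{ij}$ is also constant on $\mathcal T$.
\end{cor}

\section{Counterexamples}

Each example below has additive conditional quantiles at all levels, but belongs to neither family.

\medskip
\textbf{Smooth densities that are not analytic.} Take any graph. For each $i$, choose disjoint closed intervals $E_{ij}\subset(0,1)$, one for each neighbour $j$. Let $\chi_{ij}\not\equiv0$ be infinitely differentiable and supported in $E_{ij}$, with $|\chi_{ij}|<1$ and $\int\chi_{ij}=0$. On $(0,1)^N$ put
$$
p(y)=\prod_{\text{edges }\{i,j\}}\{1+\chi_{ij}(y_i)\chi_{ji}(y_j)\}.
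$$
The conditional density of $y_i$ is $1+\sum_j\chi_{ij}(y_i)\chi_{ji}(y_j)$. Its distribution function maps each $E_{ij}$ onto itself and is the identity elsewhere. Hence the $\tau$-quantile depends on $y_j$ alone for $\tau\in E_{ij}$, and equals $\tau$ at the remaining levels. Analyticity therefore cannot be weakened to infinite differentiability, because neighbours could then act on disjoint ranges of levels.

\medskip
\textbf{Complete graphs.} On $\R^N$, let $p(y)\propto\exp\{\sum_i\alpha_iy_i-\prod_i(1+e^{y_i})\}$ with $\alpha_i>0$. Then
$$
Q_\tau(y_i\mid y_{-i})=-\log s_{\alpha_i}(1-\tau)-\sum_{j\neq i}\log(1+e^{y_j}).
$$
Another example is the inverted Dirichlet law, whose conditional quantiles are proportional to $1+\sum_{j\ne i}y_j$.

\medskip
\textbf{Cut vertices.} Let $1/y_1$ be standard gamma and, given $y_1$, let $y_2,\cdots,y_N$ be independent $N(0,y_1)$. The graph is a star. The conditional quantiles of $y_1$ are proportional to $1+\sum_{j\ge2}y_j^2/2$, and those of each other response depend on $y_1$ alone.

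\section{Illustration}

Consider the rook lattice with 49 units and $M=W$, used in the simulations of Dai, Yan, Tian and Tang (2016). The slopes in \eqref{lin} are the off-diagonal entries of $(\lambda+\rho)W-\lambda\rho W^2$. Unless $\lambda+\rho\equiv0$, the dependence graph contains the lattice and joins only units at distance at most two, so A3 holds. The nonzero entries of $W$ and $W^2$ occupy different positions. Under A1 and A2, Corollary \ref{c2} therefore shows that $\lambda(\tau)+\rho(\tau)$, $\lambda(\tau)\rho(\tau)$ and the covariate coefficients are all constant. Only the intercepts vary with $\tau$, and they do so through $z_\tau$.

On an irregular map, part (a) of Corollary \ref{c1} applies to every chordless cycle of length at least four. It also applies to any two adjacent regions together with two common neighbours that are not adjacent to each other. Under first order contiguity, Alabama, Georgia, Florida and Tennessee form such a set. Linear conditional quantiles must then have constant slopes among these four states.

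A model with quantile-specific spatial effects and both kinds of fixed effect does exist. Let $M$ be symmetric and nonnegative, and let $\lambda>0$. In \eqref{rg}, take $\alpha_i=\alpha$, $c_{ij}=\lambda m_{ij}$ and $a_i=X_{it}\beta+\nu_i+\psi_t>0$. Then
$$
Q_\tau(y_{it}\mid\mathcal F_{-it})=\lambda(\tau)\sum_{j\neq i}\frac{m_{ij}}{y_{jt}}+X_{it}\beta(\tau)+\nu_i(\tau)+\psi_t(\tau),
$$
with every coefficient proportional to $s_\alpha(\tau)$. By Theorem \ref{main}, the reciprocal lag and the profile $s_\alpha$ are forced, up to shifts, reflections and unit-specific shapes.

\section{Conclusion}

On a 2-connected graph with at least one missing edge, analytic additive conditional quantiles determine the joint distribution up to finitely many parameters. Other patterns of quantile heterogeneity require interactions between neighbours, or a different meaning for the coefficients. For example, the coefficients may be read as best linear approximations, or as structural parameters identified by instruments as in Su and Yang (2011). The theorem does not restrict those readings. It also leaves open the classification on complete graphs, and the case where additivity is required at only finitely many levels.

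\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

All functions below are real analytic, or quotients of such functions, on connected domains. An identity obtained on an open subset therefore holds throughout.

\subsection*{1\quad Proof of Lemma \ref{key}}

We use the coordinates $(\tau,y,z)$, and a prime denotes $\partial_\tau$. Put
$$
a=f',\quad b=-g',\quad A=a-b=q'>0,\quad v=\partial_yf,\quad w=\partial_zg .
$$
By assumption $\partial_ya=v'\not\equiv0$ and $\partial_zb=-w'\not\equiv0$. The partial derivatives in the coordinates $(x,y,z)$ become
$$
D_x=A^{-1}\partial_\tau,\qquad D_y=\partial_y-vD_x,\qquad D_z=\partial_z-wD_x .
$$
The density is $1/A$, so $\Psi=-A'/A^2$. The hypothesis is that $G=D_y^n\Psi\neq0$ and that $D_zG=0$ or $D_xG=0$.

Let $\K$, $\K_1$ and $\K_2$ be the fields of quotients of real analytic functions of $\tau$, of $(\tau,y)$ and of $(\tau,z)$, respectively. Suppose that $\sum_k\phi_k(\tau,y)\chi_k(\tau,z)=0$, with analytic factors and with the $\phi_k$ linearly independent over $\K$. Fixing $z$ shows that every $\chi_k$ vanishes. Hence the ring $\mathcal R$ generated by $\K_1$ and $\K_2$ is $\K_1\otimes_\K\K_2$. It is stable under $\partial_\tau$, $\partial_y$ and $\partial_z$. Applying $\partial_y$ to a minimal polynomial shows that $a$ is transcendental over $\K$. Applying $\partial_z$ shows likewise that $b$ is transcendental over $\K_1$.

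\medskip
\textbf{Step 1: a common differential equation.} For $U\in\mathcal R$ and $m\ge1$, we have
$$
D_x(UA^{-m})\in-mUA'A^{-m-2}+A^{-m-1}\mathcal R,
$$
while $\partial_y(UA^{-m})$ and $\partial_z(UA^{-m})$ lie in $A^{-m-1}\mathcal R$. By induction there is a real $c\neq0$ with
$$
A^{2n+4}D_xG\in c\,v^n(A')^{n+2}+A\mathcal R,\qquad A^{2n+4}D_zG\in-c\,v^nw(A')^{n+2}+A\mathcal R .
$$
Since $v$ and $w$ are units, either hypothesis gives $(A')^{n+2}\in A\mathcal R$.

Embed the rational function field $\K(t)$ in $\K_1$ by $t\mapsto a$, and in $\K_2$ by $t\mapsto b$. Then $\mathcal R/A\mathcal R=\K_1\otimes_{\K(t)}\K_2$. The tensor product of two extensions of a field of characteristic zero has no nonzero nilpotent element (Bourbaki, 1990, Chapter V, \S15). Hence $a'\otimes1=1\otimes b'$ in this quotient. That is impossible if $1$ and $a'$ are linearly independent over $\K(t)$. So there is a rational function $\Phi\in\K(t)$ such that
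\begin{equation}\label{ode}
a'=\Phi(a),\qquad b'=\Phi(b).
\end{equation}

We now regard $\Psi=-\{\Phi(a)-\Phi(b)\}/(a-b)^2$ as a rational function of $b$ over $\K_1$. On $\K_1(b)$, the operator $\partial_y$ acts on the coefficients, and
$$
\partial_\tau=\delta+\Phi(b)\partial_b,\qquad\partial_z=-w'\partial_b,
$$
where $\delta$ differentiates the coefficients in $\tau$. In particular $G\in\K_1(b)$. The degree of a rational function will mean its order of growth at $b=\infty$.

\medskip
\textbf{Step 2: $\Phi$ is a polynomial of degree at most two.} Suppose first that $\Phi$ has a pole of order $m\ge1$ at a point $b_0$ of the algebraic closure of $\K$. Extend $\delta$ and $\partial_y$ to $\K_1(b_0)$. Then $\partial_yb_0=0$, and $b_0\neq a$, so $A$ is finite and nonzero at $b_0$. Let $U$ have a pole of order $k\ge1$ at $b_0$. The pole orders of $\partial_yU$ and $\delta U$ are at most $k$ and $k+1$, whereas that of $\Phi\,\partial_bU$ is exactly $k+m+1$. Hence $D_xU$ and $D_yU$ have poles at $b_0$. Since $\Psi$ has a pole there, so do $G$ and $D_xG$.

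Suppose instead that $\Phi$ has degree $m\ge3$. If $U$ has degree $k\ge1$, then $\partial_yU$ and $\delta U$ have degree at most $k$. Hence $D_xU$ and $D_yU$ have degree exactly $k+m-2>k$. Since $\Psi$ has degree $m-2\ge1$, both $G$ and $D_xG$ have positive degree.

In either case $D_xG\neq0$, so $D_zG=0$. With $E=\delta G/\partial_bG$, this equation reads
$$
\Phi(b)+E+(a-b)\,w'/w=0 .
$$
Applying $\partial_y$ gives $w'/w=-\partial_yE/v'$, and therefore
$$
\Phi(b)=-E+(a-b)\,\partial_yE/v' .
$$
In the first case $E$ and $\partial_yE$ are regular at $b_0$, and then so is $\Phi$. In the second case they have degree at most one, and then $\Phi$ has degree at most two. Both are contradictions.

\medskip
\textbf{Step 3: a nonzero quadratic coefficient is constant.} Let $\Phi(t)=\kappa t^2+\phi_1t+\phi_0$, with coefficients in $\K$, and suppose that $\kappa\neq0$. Put $\epsilon=1/A$ and $\pi=2\kappa a+\phi_1\in\K_1$. Then
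$$
\Psi=\epsilon'=\kappa-\pi\epsilon,\qquad\partial_y\epsilon=-v'\epsilon^2,\qquad D_y=\partial_y-v\epsilon\,\partial_\tau .
$$
It follows that $G$ is a nonzero polynomial in $\epsilon$ over $\K_1$ without constant term. If its lowest term is $c\epsilon^k$, the lowest term of $G'$ is $kc\kappa\epsilon^{k-1}$. So $D_xG\ne0$, and again $D_zG=0$. This shows that
$$
r:=w/w'=-A\,\partial_bG/G'\in\K_1(b).
$$
Differentiating $b'=\Phi(b)$ in $z$ gives $w''=w'\,\partial_b\Phi$. Hence $r'=1-r\,\partial_b\Phi$, that is,
$$
\delta r+\partial_b(\Phi r)=1 .
$$
The left side has positive degree if $\deg r\ge0$, and vanishes at infinity if $\deg r\le-2$. So $r=r_1b^{-1}+O(b^{-2})$. Comparing constant terms gives $\kappa r_1=1$. Comparing coefficients of $b^{-1}$ gives $r_1'=0$, because a derivative has no such term. Thus $\kappa$ is a real constant.

\medskip
\textbf{Step 4: the quadratic coefficient vanishes.} Continue to suppose that $\kappa\ne0$. By \eqref{ode}, all the functions $\xi_y=e^{-\kappa f(\cdot,y)}$ and $\zeta_z=e^{\kappa g(\cdot,z)}$ solve $\xi''=\phi_1\xi'-\kappa\phi_0\xi$. They therefore span a space of dimension at most two. Each ratio $\xi_y/\zeta_z=e^{-\kappa q}$ is strictly monotone in $\tau$. All these ratios have the same direction and the same range $(\eta_0,\eta_1)\subset(0,\infty)$.

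Fix $(y_0,z_0)$ and put $\eta=\xi_{y_0}/\zeta_{z_0}$. Then $\xi_{y_0}$ and $\zeta_{z_0}$ form a basis of the space. So $\xi_y/\zeta_{z_0}$ is an increasing affine function of $\eta$ that maps $(\eta_0,\eta_1)$ onto itself. If $\eta_0=0$, this function has no constant term. Then $f(\tau,y)-f(\tau,y_0)$ is free of $\tau$, contrary to $v'\not\equiv0$. If $\eta_0>0$, then $\zeta_z/\xi_{y_0}$ is an increasing affine function of $1/\eta$ that maps a bounded interval onto itself. It is the identity, contrary to $w\not\equiv0$.

Hence $\kappa=0$ and $A'=\phi_1A$. So $B=A(\tau,y,z)/A(\tau,y_0,z_0)$ is free of $\tau$. Integration in $\tau$ proves the lemma, with $s=q(\cdot,y_0,z_0)$. $\square$

\subsection*{2\quad Proof of Theorem \ref{main}}

From now on a prime denotes the derivative of a function of one variable. Write $\ell=\log p$, $\ell_i=\partial_i\ell$, $\ell_{ij}=\partial_i\partial_j\ell$, and so on.

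By A1, $q_i=Q_\tau(y_i\mid y_{-i})$ is analytic in $(\tau,y_{-i})$, with $\partial_\tau q_i>0$. For $j\neq k$, the derivative $\partial_j\partial_kq_i$ vanishes for $\tau\in\mathcal T$, hence for all $\tau$. So \eqref{add} holds on $(0,1)$ with analytic components. Since the support is a product, $i$ and $j$ are neighbours exactly when $\ell_{ij}\not\equiv0$, and exactly when $\partial_jq_i\not\equiv0$.

Call a neighbour $j$ of $i$ a {\it shift neighbour} if $\partial_jq_i$ is free of $\tau$, and a {\it shape neighbour} otherwise. By additivity, these properties are unaffected by fixing other coordinates. If $j$ is a shift neighbour, with $\partial_jq_i=m_j'(y_j)$, then $I_i$ is invariant under a nonzero translation. Thus
\begin{equation}\label{shift}
I_i=\R,\qquad\ell_{ij}=-m_j'(y_j)\,\ell_{ii}.
\end{equation}

Whenever Lemma \ref{key} applies, $B$ and $C$ are additive in $(y,z)$, as one sees by using two levels. Moreover $B_y\not\equiv0$ and $B_z\not\equiv0$. We can write $\Psi=\varphi(s)/B$, where $s=(x-C)/B$ ranges over $I$. Put $s_1(y)=-C_y/B_y$ and $s_2(z)=-C_z/B_z$. Direct differentiation gives
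\begin{equation}\label{ls}
\partial_y\Psi=-\frac{B_y}{B^2}\{(s-s_1)\varphi\}',\qquad
\partial_y\partial_z\Psi=\frac{B_yB_z}{B^3}\{(s-s_1)(s-s_2)\varphi\}'',
\end{equation}
with primes taken in $s$. A finite endpoint $x_0$ of $I$ satisfies $x_0B+C=x_0$. Therefore
\begin{equation}\label{end}
s_1\equiv s_2\equiv x_0\quad\text{for every finite endpoint $x_0$ of $I$.}
\end{equation}
In particular, $I$ has at most one finite endpoint.

\begin{alem}\label{two}
Let $j$ and $k$ be distinct shape neighbours of $i$.

(a) If $\ell_{ijk}\equiv0$, then, after a shift and possibly a reflection of $y_i$, we have $I_i=(0,\infty)$ and $q_i=s_\alpha(\tau)B(y_{-i})$, with $\alpha>0$ constant and $B>0$ additive.

(b) If $I_i=\R$, then $\ell_{iij}\not\equiv0$.
\end{alem}

\textbf{Proof.} Fix the other coordinates and put $(x,y,z)=(y_i,y_j,y_k)$. If $\ell_{ijk}\equiv0$ or $\ell_{iij}\equiv0$, Lemma \ref{key} applies with $n=1$.

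(a) By \eqref{ls}, $(s-s_1)(s-s_2)\varphi$ is affine in $s$. If $I=\R$, this affine function has two zeros, counted with multiplicity. Then $\varphi=0$, which is impossible for a density on $\R$. So $I$ is a half-line, and we normalize it to $(0,\infty)$. By \eqref{end}, $C=0$ and $\varphi=cs^{-2}-(\alpha+1)s^{-1}$. Integrability requires $c,\alpha>0$, so $q_i$ is a multiple of $s_\alpha(\tau)$. The function $\partial_jq_i$ does not depend on the fixed coordinates, and it determines $s_\alpha$ up to a factor. Hence $\alpha$ does not depend on those coordinates either.

(b) If $\ell_{iij}\equiv0$, then by \eqref{ls} the function $(s-s_1)\varphi$ is affine on $\R$. It vanishes at $s_1$, so $\varphi$ is constant. This is impossible for a density on $\R$. $\square$

\begin{alem}\label{var}
If all conditional laws of $y_i$ are normal and $i$ has a shift neighbour, then the conditional variance of $y_i$ is constant.
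\end{alem}

\textbf{Proof.} The conditional mean and standard deviation are additive. Let $j$ be a shift neighbour, and suppose that the standard deviation depends on $y_l$. Then $l\neq j$. Fix the other coordinates and put $(x,y,z)=(y_l,y_i,y_j)$. Here $y$ ranges over $\R$, and
$$
\ell=-\tfrac12P(x)\{y-m(z)-\mu(x)\}^2+\ell_0(x,z),
$$
where $P>0$ and $m$ are nonconstant. The score $\Psi=\partial_x\ell$ of unit $l$ is a quadratic polynomial in $y$, with
\begin{equation}\label{pp}
\partial_y^2\Psi=-P'(x),\qquad\partial_y\partial_z\Psi=P'(x)m'(z).
\end{equation}
So $i$ and $j$ are both neighbours of $l$.

If $j$ is a shift neighbour of $l$, comparing coefficients of $y^2$ in \eqref{shift} gives $P''=0$. If $i$ is a shift neighbour of $l$, then $\partial_y\Psi=-v(y)\partial_x\Psi$ for some function $v$, and hence $P'm'=-v(y)\,\partial_x\partial_z\Psi$. The last factor is affine in $y$ with slope $P''m'$, and it has no real zero when $P'm'\neq0$. Again $P''=0$. In both cases $I_l=\R$, so the positive affine function $P$ is constant, a contradiction.

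Thus $i$ and $j$ are shape neighbours of $l$, and Lemma \ref{key} applies with $n=2$. On a rectangle where $B_yB_zm'\neq0$, equations \eqref{ls} and \eqref{pp} give
\begin{equation}\label{pl}
P'(Bs+C)=\Lambda\,\{(s-s_1)(s-s_2)\varphi\}'',\qquad\Lambda=\frac{B_yB_z}{m'B^3}.
\end{equation}
We claim that $\Lambda=cB^k$ for constants $c\neq0$ and $k$.

Suppose that $s_1\not\equiv s_2$. Then $I_l=\R$ by \eqref{end}, and $(B,C)$ covers an open subset of the plane. By \eqref{pl}, the functions $s\mapsto P'(Bs+C)$ lie in the span of $\varphi''$, $(s\varphi)''$ and $(s^2\varphi)''$. So do their four third-order derivatives in $(B,C)$, namely $s^dP^{(4)}(Bs+C)$ for $d=0,\cdots,3$. These must be linearly dependent, so $P^{(4)}=0$. Being positive and nonconstant on $\R$, $P$ is quadratic. Integrating \eqref{pl} twice gives $\lim_{s\to\infty}\varphi(s)/s=P''B/(6\Lambda)$. This proves the claim with $k=1$.

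Suppose that $s_1\equiv s_2$. Their common value is a constant $s_0$, and $x_0=s_0B+C$ is constant too. Logarithmic differentiation of \eqref{pl} at fixed $s$ gives
$$
\frac{(x-x_0)P''(x)}{P'(x)}=\frac{B\Lambda_y}{\Lambda B_y}=\frac{B\Lambda_z}{\Lambda B_z}.
$$
The first expression depends only on $x$, and the others only on $(y,z)$. All three therefore equal a constant $k$, which proves the claim.

We now have $B_yB_z=c\,m'(z)B^{k+3}$. Applying $\partial_y\partial_z\log|\cdot|$ gives $(k+3)B_yB_z=0$, so $k=-3$. Then $B_y$ is a nonzero constant. This contradicts $B>0$ for all $y\in\R$. $\square$

\medskip
Call a unit $i$ {\it split} if it has distinct neighbours $j,k$ with $\ell_{ijk}\equiv0$.

\begin{alem}\label{types}
A split unit $i$ has one of the following types.
\begin{itemize}
\item[(N)] $I_i=\R$ and $\ell_i=-\{y_i-\mu(y_{-i})\}/\sigma^2$, with $\mu$ additive and $\sigma$ constant.
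\item[(R)] After a shift and possibly a reflection, $I_i=(0,\infty)$ and $\ell_i=B(y_{-i})y_i^{-2}-(\alpha+1)y_i^{-1}$, with $B>0$ additive and $\alpha>0$ constant.
\item[(T)] $I_i=\R$, and $i$ has exactly one shape neighbour $k$ and a nonempty set $L$ of shift neighbours. Moreover
$$
\ell_i=h(y_i-m)+\theta(y_k),\qquad m=\sum_{l\in L}m_l(y_l),
$$
where $h$ is not affine and $\theta$ is not constant.
\end{itemize}
\end{alem}

\textbf{Proof.} Let $\ell_{ijk}\equiv0$. If $j$ and $k$ are shape neighbours, Lemma \ref{two}(a) gives (R). Otherwise we may take $j$ to be a shift neighbour. Then \eqref{shift} gives $I_i=\R$ and $\ell_{iik}\equiv0$.

If $k$ is also a shift neighbour, \eqref{shift} gives $\ell_{iii}\equiv0$. The conditional laws are then normal, and Lemma \ref{var} gives (N).

If $k$ is a shape neighbour, it is the only one, by Lemma \ref{two}(b). So $\ell_i$ is a function of $(y_i-m,y_k)$, and $\ell_{iik}\equiv0$ gives the form in (T). An affine $h$ would make $k$ a shift neighbour. $\square$

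\begin{alem}\label{noT}
If the dependence graph is 2-connected, no unit has type (T).
\end{alem}

\textbf{Proof.} Let $i$ have type (T), with the notation above. Tildes will mark the corresponding objects for a second unit of that type.

\textbf{Step 1: $h$ is unbounded above and below.} The function $\ell_{ik}=\theta'(y_k)$ depends on $y_k$ alone. Since $k$ has a second neighbour, $k$ is split.

If $k$ has type (R), its scale $B$ must be a nonconstant affine function of $y_i\in\R$, contrary to $B>0$. Suppose that $k$ has type (T) and that $i$ is one of its shift neighbours. Then $\ell_{ik}=-\tilde m_i'(y_i)\tilde h'(y_k-\tilde m)$, and $\ell_{iik}\equiv0$ gives $\tilde m_i''\tilde h'=(\tilde m_i')^2\tilde h''$. Varying $y_k$ shows that $\tilde h''/\tilde h'$ is a constant $c$, which is nonzero because $\tilde h$ is not affine. But $\tilde m_i''=c(\tilde m_i')^2$ has no nonconstant solution on $\R$.

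So $k$ has type (N), or has type (T) with shape neighbour $i$. In both cases $I_k=\R$ and $\ell_{ik}$ depends on $y_i$ alone. Hence $\theta'$ is a nonzero constant and $\theta$ takes all real values. Thus $h+\theta$ is the score of a density on $\R$ for every real $\theta$. This forces $h$ to be unbounded above and below.

\textbf{Step 2: the function $\mathcal K=(\log|h'|)''/h'$ is not constant.} If $\mathcal K=c$, two integrations give $h'=ch^2/2+dh+e$ for constants $d,e$. For $c\neq0$, every solution defined on all of $\R$ is bounded. For $c=0$ and $d\neq0$, every solution is bounded on one side. For $c=d=0$, it is affine. All three cases are excluded.

\textbf{Step 3: the density is not integrable.} Removing $i$ leaves a connected graph that contains $L$ and $k\notin L$. So some $l\in L$ has a neighbour outside $L\cup\{i\}$. The function $\ell_{il}=-m_l'(y_l)h'(y_i-m)$ does not depend on that neighbour, and hence $l$ is split. Direct calculation gives
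\begin{equation}\label{curv}
\ell_{il}^{-1}\,\partial_i\partial_l\log|\ell_{il}|=\mathcal K(y_i-m).
\end{equation}
(Related differential identities underlie the bivariate results of Hoyer {\it et al}., 2009, and Zhang and Hyv\"arinen, 2009.)

If $l$ has type (N), type (R), or type (T) with shape neighbour $i$, then $\ell_{il}$ is a function of $y_i$ times a function of $y_l$. The left side of \eqref{curv} then vanishes, contrary to Step 2. So $l$ has type (T) and $i$ is one of its shift neighbours. The same calculation at $l$ gives $\mathcal K(y_i-m)=\tilde{\mathcal K}(y_l-\tilde m)$. Applying $\partial_i+\tilde m_i'\partial_l$ and using Step 2, we obtain $\tilde m_i'(y_i)\,m_l'(y_l)=1$. Hence $m_l'=c$ and $\tilde m_i'=1/c$ for a constant $c$.

The translations $(y_i,y_l)\mapsto(y_i+cu,y_l+u)$, $u\in\R$, preserve $\Omega$ and leave both $\ell_i$ and $\ell_l$ unchanged. So $\ell$ is affine along each of their orbits. By Fubini's theorem $\int p=\infty$, a contradiction. $\square$

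\medskip
\textbf{Completion of the proof.} A connected graph that is not complete has a vertex $i$ with two nonadjacent neighbours $j,k$. Then $\ell_{jk}\equiv0$, so $i$ is split. By Lemmas \ref{types} and \ref{noT}, every split unit $i$ has type (N) or (R). In both types $\ell_{ij}$ depends only on $(y_i,y_j)$. Every neighbour of $i$ has a second neighbour and is therefore split as well. By connectedness, all units have type (N) or (R).

It remains to match the two expressions for each $\ell_{ij}$, as in Besag (1974). Suppose that $i$ has type (N) and a neighbour $j$ has type (R). Then $\ell_{ij}$ is free of $y_i$, so the scale of $j$ is a nonconstant affine function of $y_i\in\R$. This is impossible, so all units have the same type.

If that type is (N), then $\ell_{ij}$ depends only on $y_j$ and also only on $y_i$. All second derivatives of $\ell$ are thus constant, and $y$ is Gaussian.

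If it is (R), write $B_i$ for the scale of unit $i$. The identity $\ell_{ij}=\ell_{ji}$ becomes $y_j^2\,\partial_jB_i=y_i^2\,\partial_iB_j$. The two sides depend on different variables, so they equal a constant $-c_{ij}=-c_{ji}$. Hence $B_i=a_i+\sum_jc_{ij}/y_j$. Positivity of $B_i$ gives $a_i\ge0$ and $c_{ij}\ge0$, and integrating the scores gives \eqref{rg}.

The two cases have different supports, so they exclude each other. The converse follows from \eqref{gau} and \eqref{rgq}. $\square$

\subsection*{3\quad Proofs of Corollaries \ref{c1} and \ref{c2}}

For almost every value of the responses outside $V$, the restriction of $p$ is integrable. The resulting law satisfies A1 and A2. By additivity, its dependence graph is the subgraph induced by $V$. Theorem \ref{main} then gives part (a) of Corollary \ref{c1}. For part (b), quantiles commute with increasing transformations, so the vector $(T_i(y_i))$ satisfies A1--A3.

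In Corollary \ref{c2}, case (ii) is excluded because \eqref{rgq} is not affine in the neighbouring responses. So \eqref{gau} holds, and $b_{ij}=-\omega_{ij}/\omega_{ii}$ is free of $\tau$. Put $\sigma_i=\omega_{ii}^{-1/2}$. On each edge $b_{ij}/\sigma_i^2=b_{ji}/\sigma_j^2$. By connectedness, all ratios $\sigma_i/\sigma_j$ are therefore free of the design. For distinct $\tau,\tau'\in\mathcal T$,
$$
(z_\tau-z_{\tau'})\sigma_i=\sum_jX_{jt}\{\beta_{ij}(\tau)-\beta_{ij}(\tau')\}+\gamma_{it}(\tau)-\gamma_{it}(\tau').
$$
Thus the $\sigma_i$ are proportional affine functions of the design. For each $j$, one of them has zero slope in $X_{jt}$, and hence all do. It follows that $\beta_{ij}(\tau)=\beta_{ij}(\tau')$ for all $i$ and $j$. $\square$

\section*{References}
\begin{description}\small
\item Ali, A., Kolter, J. Z. and Tibshirani, R. J. (2016). The multiple quantile graphical model. {\it Advances in Neural Information Processing Systems} 29. arXiv:1607.00515.
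\item Ando, T., Li, K. and Lu, L. (2023). A spatial panel quantile model with unobserved heterogeneity. {\it Journal of Econometrics} 232, 191--213.
\item Arnold, B. C., Castillo, E. and Sarabia, J. M. (2001). Conditionally specified distributions: an introduction. {\it Statistical Science} 16, 249--274.
\item Belloni, A., Chen, M. and Chernozhukov, V. (2016). Quantile graphical models: prediction and conditional independence with applications to systemic risk. arXiv:1607.00286.
\item Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. {\it Journal of the Royal Statistical Society B} 36, 192--236.
\item Bourbaki, N. (1990). {\it Algebra II, Chapters 4--7}. Springer.
\item Chen, S., Witten, D. M. and Shojaie, A. (2015). Selection and estimation for mixed graphical models. {\it Biometrika} 102, 47--64.
\item Chiang, H. D., Galvao, A. F., Wei, C.-M. and Wu, W. B. (2026). Two-way fixed-effects panel quantile regression. arXiv:2611.35144.
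\item Dai, X., Li, S. and Tian, M. (2016). Quantile regression for partially linear varying coefficient spatial autoregressive models. arXiv:1608.01739.
\item Dai, X., Yan, Z., Tian, M. and Tang, M. (2016). Quantile regression for general spatial panel data models with fixed effects. arXiv:1608.01736.
\item Hoyer, P. O., Janzing, D., Mooij, J. M., Peters, J. and Sch\"olkopf, B. (2009). Nonlinear causal discovery with additive noise models. {\it Advances in Neural Information Processing Systems} 21.
\item Narumi, S. (1923). On the general forms of bivariate frequency distributions which are mathematically possible when regression and variation are subjected to limiting conditions. {\it Biometrika} 15, 77--88 and 209--221.
\item Su, L. and Yang, Z. (2011). Instrumental variable quantile estimation of spatial autoregressive models. Working paper, Singapore Management University.
\item Voorman, A., Shojaie, A. and Witten, D. (2014). Graph estimation with joint additive models. {\it Biometrika} 101, 85--101.
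\item Yang, E., Ravikumar, P., Allen, G. I. and Liu, Z. (2015). Graphical models via univariate exponential family distributions. {\it Journal of Machine Learning Research} 16, 3813--3847.
\item Zhang, K. and Hyv\"arinen, A. (2009). On the identifiability of the post-nonlinear causal model. {\it Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence}.
\end{description}

\end{document}
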